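\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}
\usepackage{url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Atom}{\mathbb{A}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Fin}{\mathop{\mathtt{Fin}}}
\newcommand{\Op}{\mathtt{Op}}
\newcommand{\Trm}[1]{\mathtt{Trm}[#1]}
\newcommand{\Nom}[1]{\mathtt{Nom}[#1]}
\newcommand{\Sh}[1]{\mathtt{Shape}[#1]}
\newcommand{\new}{\mathop{\mathtt{new}}}
\newcommand{\supp}{\mathop{\mathtt{supp}}}
\newcommand{\idx}{\mathbf{i}\,}
\newcommand{\atm}{\mathbf{a}\,}
\newcommand{\op}{\mathit{op}}
\newcommand{\oprn}{\mathbf{o}\,\op\,}
\newcommand{\close}[2]{\mathtt{close}_{#1,#2}\,}
\newcommand{\abs}[1]{#1.\,}
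\newcommand{\bnd}[2]{\langle #1,#2\rangle}
\newcommand{\den}[1]{\llbracket #1\rrbracket}
\newcommand{\wkn}{\mathbin{\smallsmile}}
\newcommand{\fresh}{\mathrel{\#}}
\newcommand{\cat}{\mathbin{+\!\!+}}
\newcommand{\slot}{\square}
\newcommand{\leaf}{{\bullet}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\title{Adequacy of Well-Scoped Locally Nameless Syntax via Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Pitts has shown that the well-scoped locally nameless terms over any
  unsorted binding signature are in bijection with nameful terms
  modulo $\alpha$-equivalence, and that the bijection respects
  substitution. We give a simpler proof by viewing both kinds of term
  as labellings of the same tree, with indices read as links to
  binders. It needs no opening operation, size functions or library of
  laws for locally nameless terms. As in the original, the argument is
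  constructive and assumes only that names have decidable equality
  and can be chosen fresh.

  \medskip\noindent
  \textbf{Keywords:} binding signature, locally nameless,
  $\alpha$-equivalence, adequacy
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Anyone who formalizes a language with binders needs to know that the
chosen datatype represents the syntax they had in mind. The
\emph{well-scoped locally nameless} representation writes free
variables as names and bound ones as de~Bruijn indices, with dependent
types keeping the indices in range. \citet[Theorems~5.5
and~5.7]{Pitts} proves it \emph{adequate} for every unsorted binding
signature, given names with decidable equality and a way to choose
fresh ones: the translation from ordinary, nameful terms is a
bijection modulo $\alpha$-equivalence, and it carries capture-avoiding
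substitution to locally nameless substitution.

That proof rests on laws relating abstraction, concretion, support and
substitution. They are used in an induction showing that translation
commutes with injective renamings. Soundness then follows by induction
on derivations of $\alpha$-equivalence, injectivity by induction on
the size of nameful terms, and surjectivity by induction on the size
of locally nameless terms, opening one binder at a time.

How much of this is needed? Neither renaming nor translation alters
the \emph{shape} of a term, the tree that remains when names and
indices are erased. Over a fixed shape, a nameful term gives a name to
each binder and each leaf, whereas a locally nameless term gives each
leaf either a name or a \emph{link} to a binder above it. The index
shifting performed by abstraction is exactly what keeps the existing
links in place. Once that has been checked, the translation is seen to
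be the rule of lexical scope:
\begin{quote}
  \emph{link each leaf to the nearest binder above it with the same
    name, if there is one.}
\end{quote}
Surjectivity follows by giving the binders distinct fresh names.
Changing a bound name to a fresh one has no effect, because the rule
only compares names for equality. So one induction on shapes gives
soundness and injectivity together. Correctness of substitution comes
down to inspecting three kinds of leaf.

Section~\ref{sec:tt} fixes the foundations, and
section~\ref{sec:terms} recalls the definitions occurring in Pitts's
two theorems, changing only notation. Section~\ref{sec:links}
introduces shapes and links and contains all the reasoning about
indices. Section~\ref{sec:ade} proves the two theorems
(Theorems~\ref{thm:bij} and~\ref{thm:sub}) under their original
hypotheses. Unlike Pitts's proof, this one has not been checked by
machine.

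\subsubsection*{Related work}

Drawing a link from a bound occurrence to its binder is an old idea,
found in \citet{Quine} and \citet{Bourbaki} and in graph
representations of $\lambda$-terms \citep[for
example,][]{Grabmayer}. The indices of \citet{deBruijn} are a
numerical notation for such links. Separating a data structure into
shape and contents is also standard \citep{Jay,Abbott}, as is
induction on a name-free skeleton of a term \citep[see][]{Gheri}. The
closest work in method is Tealeaves \citep{Dunn}, which derives
generic locally nameless infrastructure from the action of operations
on individual variable occurrences in their binding contexts, using
decorated traversable monads. Our contribution is the short proof of
Pitts's theorems obtained by combining these ideas.

For the $\lambda$-calculus, named and de~Bruijn terms have been
related by \citet{Altenkirch}, who parameterizes $\alpha$-equivalence
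by a partial bijection, and by \citet{Norrish}, who use nominal
techniques. \citet{Sato} prove both isomorphic to a representation in
which a binder records the positions that it binds. \citet{Apinis}
define $\alpha$-equivalence using lists of enclosing binders and
compare this with a detour through indices. Here we keep Pitts's
definition of $\alpha$-equivalence by renaming, and his definition of
the translation by repeated abstraction.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Type theory and atoms}
\label{sec:tt}

We reason informally in intensional type theory with inductive
families, writing $\equiv$ for identity types. Quotients, function
extensionality and general uniqueness of identity proofs are not
assumed. In particular, a labelling of a finite tree always means a
finite tuple, so that two labellings are equal when their components
are.

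Names are drawn from a type $\Atom$ of \emph{atoms} with decidable
equality and a function $\new$ taking each finite set of atoms to an
atom outside it. Given a function $f$ on $\Atom$, its update
$f[x\mapsto v]$ sends $x$ to $v$ and agrees with $f$ elsewhere. We
write elements of the finite ordinal $\Fin n$ as numbers
$0,\dots,n-1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Terms}
\label{sec:terms}

Fix a \emph{binding signature}: an arbitrary type $\Op$ of operators,
with a list of natural numbers for each operator. Throughout,
$[m_1,\dots,m_k]$ is the list belonging to $\op$, meaning that $\op$
has $k$ arguments and binds $m_r$ names in the $r$th. We abbreviate a
list of arguments $[t_1,\dots,t_k]$ to $[t_r]_r$.

\begin{definition}[\textbf{Locally nameless terms}]
  \label{def:trm}
  The types $\Trm n$ of \emph{$n$-terms} are generated by indices
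  $\idx j$ for $j:\Fin n$, atoms $\atm x$ for $x:\Atom$, and compound
  terms $\oprn[t_r]_r$ for $t_r:\Trm{m_r+n}$.

  The \emph{abstraction} of $t:\Trm n$ by $x$ is
  $\abs x t=\close 0x t:\Trm{1+n}$, where for $d\le n$
  \begin{gather*}
    \close dx(\idx j)=
    \begin{cases}\idx j&\text{if $j<d$}\\
      \idx(1+j)&\text{otherwise}\end{cases}
    \qquad
    \close dx(\atm z)=
    \begin{cases}\idx d&\text{if $z\equiv x$}\\
      \atm z&\text{otherwise}\end{cases}\\
    \close dx(\oprn[t_r]_r)=\oprn[\close{m_r+d}x t_r]_r.
  \end{gather*}
  \emph{Substitution} along $\tau:\Atom\to\Trm0$ acts on $n$-terms by
  \[
    \tau*\idx j=\idx j\qquad
    \tau*\atm x=(\tau\,x)\wkn n\qquad
    \tau*\oprn[t_r]_r=\oprn[\tau*t_r]_r
  \]
  where the \emph{scope weakening} $u\wkn n$ retypes a $0$-term $u$ as
  an $n$-term, keeping the numerical value of every index.
\end{definition}

\begin{definition}[\textbf{Nameful terms}]
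  \label{def:nom}
  The types $\Nom n$ of \emph{nameful $n$-ary bindings} are generated
  by
  \[
    \atm x:\Nom0\qquad \oprn[b_r]_r:\Nom0\qquad \bnd xc:\Nom{1+n}
  \]
  for $x:\Atom$, $b_r:\Nom{m_r}$ and $c:\Nom n$. The \emph{nameful
    terms} are the elements of $\Nom0$.\footnote{Pitts has separate
    types of nameful terms and $0$-ary bindings, related by a
    constructor $\langle\rangle$. All the definitions pass straight
    through this constructor, so we omit it.}

  The finite set $\supp b$ consists of all atoms in $b$, including the
  binding ones, and $y\fresh b$ means $y\notin\supp b$. For
  $\rho:\Atom\to\Atom$, the \emph{renaming} $\rho*b$ applies $\rho$ to
  all atoms in $b$, again including the binding ones. We write
  $(x:=y)$ for $\mathrm{id}[x\mapsto y]$. The relation $\sim$ of
  \emph{$\alpha$-equivalence} on each $\Nom n$ is inductively
  generated by
  \[
    \frac{}{\atm x\sim\atm x}\qquad
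    \frac{b_r\sim b'_r\ \text{for all $r$}}
         {\oprn[b_r]_r\sim\oprn[b'_r]_r}\qquad
    \frac{y\fresh c\quad y\fresh c'\quad (x:=y)*c\sim(x':=y)*c'}
         {\bnd xc\sim\bnd{x'}{c'}}.
  \]
  \emph{Capture-avoiding substitution} along $\sigma:\Atom\to\Nom0$ is
  defined in the style of \citet{Stoughton}:
  \begin{gather*}
    \sigma*\atm x=\sigma\,x\qquad\qquad
    \sigma*\oprn[b_r]_r=\oprn[\sigma*b_r]_r\\
    \sigma*\bnd xc=\bnd y{\sigma[x\mapsto\atm y]*c}
    \quad\text{where }
    y=\new\textstyle\bigcup\{\supp(\sigma\,z)\mid z\in\supp c\}.
  \end{gather*}
\end{definition}

\begin{definition}[\textbf{Translation}]
  The functions $\den{\_}:\Nom n\to\Trm n$ are given by
  \[
    \den{\atm x}=\atm x\qquad
    \den{\oprn[b_r]_r}=\oprn[\den{b_r}]_r\qquad
    \den{\bnd xc}=\abs x\den c.
  \]
\end{definition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Shapes and links}
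\label{sec:links}

\begin{definition}[\textbf{Shapes, namings and linkings}]
  Erasing the atoms from the grammar for $\Nom n$ gives the types
  $\Sh n$ of \emph{$n$-ary shapes}, generated by
  \[
    \leaf:\Sh0\qquad \oprn[S_r]_r:\Sh0\qquad \slot S:\Sh{1+n}
  \]
  for $S_r:\Sh{m_r}$ and $S:\Sh n$. We picture a shape as a tree with
  its root at the top. Its \emph{leaves} are the occurrences of
  $\leaf$ and its \emph{slots} are the occurrences of $\slot$. A slot
  is \emph{above} a leaf if it lies on the path from the root to that
  leaf.

  A \emph{naming} of a shape assigns to each leaf and each slot an
  atom, its \emph{name}. A \emph{linking} assigns to each leaf a
  \emph{value}, which is either an atom or a slot above that leaf.
\end{definition}

By construction, an element of $\Nom n$ amounts to an $n$-ary shape
with a naming. Renaming keeps the shape and acts on each name.

To describe $n$-terms similarly, we number the slots above a leaf $p$
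of an $n$-ary shape. They come in \emph{blocks}: the $n$ slots at the
root, and the $m_r$ slots at the head of each argument entered on the
way to $p$. Let $L(p)$ list these slots, taking the blocks from the
leaf upwards, but the slots within each block from the top
downwards. Positions in the list are counted from $0$.

\begin{lemma}
  \label{lem:link}
  Reading an index $j$ at a leaf $p$ as the $j$th entry of $L(p)$
  gives a bijection between $n$-terms and $n$-ary shapes with a
  linking.
\end{lemma}
\begin{proof}
  Put $|\idx j|=|\atm x|=\leaf$ and
  $|\oprn[t_r]_r|=\oprn[\slot^{m_r}|t_r|]_r$, and take the shape of
  $t:\Trm n$ to be $\slot^n|t|$. On entering the $r$th argument of an
  operator, the scope and the number of slots passed both increase by
  $m_r$. Hence, by induction on $S:\Sh0$ for all $n$, an $n$-term of
  shape $\slot^nS$ amounts to a choice, at each leaf $p$, of an atom
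  or an index less than the length of $L(p)$. Every $n$-ary shape is
  uniquely of the form $\slot^nS$, and $L(p)$ lists each slot above
  $p$ exactly once.
\end{proof}

\begin{example}
  \label{exa:link}
  Take the signature of the $\lambda$-calculus, with application
  written infix. The binding
  $b=\bnd x{\bnd y{\lambda\bnd x{\atm x\cdot(\atm y\cdot\atm z)}}}$
  has shape
  $\slot\,\slot\,\lambda(\slot(\leaf\cdot(\leaf\cdot\leaf)))$. Call
  its slots $s_1,s_2,s_3$ from the top down, so that
  $L(p)=[s_3,s_1,s_2]$ for all three leaves. The translation of $b$ is
  the $2$-term $\lambda(\idx0\cdot(\idx2\cdot\atm z))$, whose leaves
  have values $s_3$, $s_2$ and $z$.
\end{example}

From now on we identify $n$-terms with linked shapes. The next lemma
describes the operations on them in this language.

\begin{lemma}
  \label{lem:ops}
  \mbox{}
  \begin{enumerate}
  \item The $0$-term $\oprn[t_r]_r$ is obtained by placing the $t_r$
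    beneath a node $\op$. All leaves keep their values.
  \item The term $\abs xt$ is obtained by placing a new slot $s$ on
    top of $t$ and changing each value $x$ to $s$. All other leaves
    keep their values.
  \item The term $\tau*t$ is obtained by replacing each leaf of $t$
    whose value is an atom $z$ by a copy of $\tau\,z$, together with
    its linking. All other leaves keep their values.
  \end{enumerate}
\end{lemma}
\begin{proof}
  In each case the shape can be read from Definition~\ref{def:trm}; we
  check the values. In (i) the lists $L(p)$ do not change.

  For (ii), let $p$ be a leaf of $t$. Write $L(p)=I\cat R$, where $R$
  is the root block, and let $d$ be the length of $I$. The new slot
  joins the root block at the top, so the list becomes
  $I\cat[s]\cat R$. Since $d$ is the sum of the numbers $m_r$ along
  the path to $p$, the recursion computing $\close0xt$ reaches $p$ as
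  $\close dx$. This fixes indices below $d$ and increments the others,
  so each index denotes the same slot as before. It turns $\atm x$
  into $\idx d$, which denotes $s$, and fixes the other atoms.

  For (iii), a leaf that is not replaced keeps both its index and its
  list. For a leaf in a copy of $\tau\,z$ placed at $p$, the new list
  is its list in $\tau\,z$ followed by $L(p)$. Scope weakening
  preserves numerical values, so each index in the copy still denotes
  the same slot of the copy.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Adequacy}
\label{sec:ade}

Indices play no further part. In a nameful binding, say that a slot
\emph{matches} a leaf if it is above the leaf and has the same name.

\begin{lemma}[\textbf{Lexical scope}]
  \label{lem:scope}
  For every $b:\Nom n$, the term $\den b$ has the same shape as
  $b$. Its value at a leaf is the nearest matching slot if there is
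  one, and otherwise the name of the leaf.
\end{lemma}
\begin{proof}
  By induction on $b$, using Lemma~\ref{lem:ops}(i) and (ii). In
  passing from $c$ to $\bnd xc$, a leaf that has a match in $c$ keeps
  its nearest match, since the new slot is further away. Any other
  leaf has its name as its value in $\den c$. So it becomes linked to
  the new slot precisely when that name is $x$, that is, when the new
  slot matches it.
\end{proof}

\begin{lemma}
  \label{lem:bind}
  If $c,c':\Nom n$, $y\fresh c$ and $y\fresh c'$, then
  \[
    \den{\bnd xc}\equiv\den{\bnd{x'}{c'}}
    \iff
    \den{(x:=y)*c}\equiv\den{(x':=y)*c'}.
  \]
\end{lemma}
\begin{proof}
  Renaming by $(x:=y)$ takes $\bnd xc$ to $\bnd y{(x:=y)*c}$. As
  $y\fresh c$, this function is injective on $\{x\}\cup\supp c$, so
  the same slots match the same leaves before and after. A leaf with
  no match is not named $x$, because the top slot is, so it keeps its
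  name. Lemma~\ref{lem:scope} therefore gives
  \[
    \den{\bnd xc}\equiv\den{\bnd y{(x:=y)*c}}=\abs y\den{(x:=y)*c}
  \]
  and likewise for $x'$ and $c'$. Finally, abstraction by $y$ is
  injective: by Lemma~\ref{lem:ops}(ii) it is undone by deleting the
  top slot and giving the value $y$ to the leaves linked to it.
\end{proof}

The case $n=0$ of the following is \citet[Theorem~5.5]{Pitts}.

\begin{theorem}
  \label{thm:bij}
  For any binding signature, atoms as in section~\ref{sec:tt} and
  $n:\Nat$, the translation is a bijection from $\Nom n$ modulo $\sim$
  to $\Trm n$, in the following sense.
  \begin{enumerate}
  \item For all $b,b':\Nom n$, we have $b\sim b'$ if and only if
    $\den b\equiv\den{b'}$.
  \item There is a function $\den{\_}^{-1}:\Trm n\to\Nom n$ with
    $\den{\den t^{-1}}\equiv t$ for all $t$, and hence with
    $\den{\den b}^{-1}\sim b$ for all $b$.
  \end{enumerate}
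\end{theorem}
\begin{proof}
  (i) We use structural induction on the shape of $b$, for all its
  namings and all $b'$. If $b=\atm x$, each side says that $b'$ is
  $\atm x$. If $b=\oprn[b_r]_r$, each side forces $b'$ to have the
  form $\oprn[b'_r]_r$. The left side then says that $b_r\sim b'_r$
  for all $r$, and the right side that $\den{b_r}\equiv\den{b'_r}$ for
  all $r$, so the induction hypothesis
  applies.\footnote{No assumption about equality on $\Op$ is needed. An
    equation between compound terms gives an equation
    $\op\equiv\op'$ and, over it, an equation between argument
    lists. Identity elimination on the first leaves an ordinary
    equation between argument lists.}

  Otherwise $b=\bnd xc$ and $b'=\bnd{x'}{c'}$. Let $y$ be any atom
  fresh for $c$ and $c'$. Since $(x:=y)*c$ has the same shape as $c$,
  the induction hypothesis and Lemma~\ref{lem:bind} give
  \[
    (x:=y)*c\sim(x':=y)*c'\iff\den b\equiv\den{b'}.
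  \]
  By definition, $b\sim b'$ says that the left side holds for some
  such $y$. There is at least one such atom, namely
  $\new(\supp c\cup\supp c')$, so the claim follows.

  (ii) We name the shape of $t$. Using $\new$ repeatedly, give its
  finitely many slots distinct names that do not occur in $t$. A leaf
  whose value is a slot receives the name of that slot, which is then
  its only match. A leaf whose value is an atom receives that atom as
  its name, and has no match. Call the result $\den t^{-1}$. By
  Lemma~\ref{lem:scope} its translation is $t$. The last assertion
  follows from (i).
\end{proof}

The case $n=0$ of the next theorem gives \citet[Theorem~5.7]{Pitts}.

\begin{theorem}
  \label{thm:sub}
  For any binding signature and atoms as in section~\ref{sec:tt}, let
  $\sigma:\Atom\to\Nom0$ and $\tau:\Atom\to\Trm0$ satisfy
  $\tau\,z\equiv\den{\sigma\,z}$ for all $z$. Then for all $b:\Nom n$
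  \[
    \den{\sigma*b}\equiv\tau*\den b.
  \]
  This applies to $\tau=\den{\_}\circ\sigma$, and also to the single
  substitutions $\sigma=\mathbf{a}[x\mapsto M]$ and
  $\tau=\mathbf{a}[x\mapsto\den M]$.
\end{theorem}
\begin{proof}
  By induction on $b$, for all $\sigma$ and $\tau$. The case of an
  atom is Lemma~\ref{lem:ops}(iii) for a single leaf, and that of a
  compound term follows directly from the induction hypothesis.

  Let $b=\bnd xc$, let $y$ be the atom chosen in the definition of
  $\sigma*b$, and put $t=\den c$. Applying the induction hypothesis to
  $\sigma[x\mapsto\atm y]$ and $\tau[x\mapsto\atm y]$ leaves us to
  show
  \[
    \abs y(\tau[x\mapsto\atm y]*t)\equiv\tau*(\abs xt).
  \]
  By Lemma~\ref{lem:ops}, both sides arise from $t$ by adding a top
  slot $s$ and replacing leaves. We compare what happens to each leaf
  of $t$.
  \begin{itemize}
  \item If its value is a slot, it keeps that value on both sides.
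  \item If its value is $x$, it is linked to $s$ on both sides. On the
    left it first becomes $y$.
  \item If its value is another atom $z$, it is replaced by $\tau\,z$
    on both sides. On the left, any value $y$ in this copy would then
    be changed to $s$, but there is none. Indeed, by
    Lemma~\ref{lem:scope} every atom in a translation occurs in the
    original. Thus $z\in\supp c$, so $y\fresh\sigma\,z$ by the choice
    of $y$, and so $y$ does not occur in
    $\den{\sigma\,z}\equiv\tau\,z$.\qedhere
  \end{itemize}
\end{proof}

\begin{remark}[\textbf{The role of indices}]
  The arguments of this section use the representation only through
  Lemmas~\ref{lem:link} and~\ref{lem:ops}. The first is where
  well-scopedness matters: the indices available at a leaf correspond
  exactly to the slots above it. The second is where the order of
  $L(p)$ matters: abstraction gives the \emph{outermost} binder of a
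  block the smallest index, although it is the \emph{innermost} binder
  that takes precedence when a name is repeated. Passing to links lets
  us check the numbering once, separately from all reasoning about
  shadowing and freshness.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
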